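# Index Rules for Simultaneous Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well an index can solve a simultaneous search problem. A decision maker chooses a portfolio of independent options before seeing any prize. An *index rule* scores each option in isolation and takes the top scorers.

- Suppose that $n$ options are chosen and the best $h$ prizes are kept. The best guarantee of any index rule is exactly the fraction $n/(2n-h)$ of the optimal payoff. An expectile attains it for all nonnegative prizes with finite means, and no index does better even for success-or-failure prizes.
- Suppose instead that each choice costs a common fee, one prize is kept, and the $N$ options either succeed or fail. The best guarantee for the net payoff is $(2+o(1))/\ln N$, even when the cutoff in the ranking is chosen optimally. With three-valued prizes it is of order $1/N$.

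These limits reflect the value of diversity, which we compute exactly. For success-or-failure options with a fee, a portfolio of size $n$ earns at most $1+\frac13+\cdots+\frac1{2n-1}$ times as much as the best sample of copies of one of its members, and this factor is sharp.

## 1 Introduction

Sequential search is solved by an index. Weitzman (1979) attaches a number to each option, computed from that option alone, and searches in the order of these numbers. Chade and Smith (2006) solve the simultaneous problem for success-or-failure options by other means. Their Marginal Improvement Algorithm (MIA) revalues every remaining option after each choice, and they remark that no simple index seems available. They also prove that the optimal portfolio lies, in riskiness, between the choices of two index rules. One ranks by expected prize, and the other is Weitzman's.[^1]

This invites a question. Could a better index, somewhere between those two, replace the algorithm at little loss? The question has practical content, since scores are often assigned before the alternatives are known.

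**Example 1.** A guidebook rates each college for a given student, who applies down the list.

**Example 2.** Referees grade job candidates separately. The department flies out the $n$ with the best grades, and has $h$ positions to fill.

We find the best that any such scoring system can guarantee, in both versions of the Chade–Smith problem.

With a fixed sample size, the answer is $n/(2n-h)$, or slightly more than one half for a single position. This holds for arbitrary independent prizes, and for the several positions that Chade and Smith propose as an extension. The optimal index resembles Weitzman's. It equates the expected gain above the index to the fraction $h/n$ of the expected shortfall below it.

With an application fee, no index secures any constant share of the net payoff. For success-or-failure options and one position, the best share falls like $2/\ln N$, and we give an explicit index that attains this rate and its constant. So the MIA's repeated revaluation cannot be dispensed with, even approximately.

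The obstacle is that an index which likes an option also likes its twin. Facing many twins, it buys a sample of identical options, as in Stigler (1961). Chade and Smith argue that optimal portfolios are upwardly diverse. We find the exact maximal gain from diversity over Stigler's sample.

The closest earlier work is on test scores for team selection. Kleinberg and Raghu (2015) study the same fixed-size problem. They give a score that is within a factor of 30 of the optimum, and show that no score can always guarantee more than $8/9$. Sekar, Vojnovic, and Yun (2016) obtain about $0.136$ for a wider class of objectives, scoring each option by the value of a team of its copies. Mehta, Nadav, Psomas, and Rubinstein (2020) study scores for the highest and second-highest prize. Theorem 1 closes the gap between the known guarantees and the known impossibility, for every $n$ and $h$. We know of no earlier bound of this kind for the payoff net of fees. Ali and Shorrer (2025) study a different motive for diversity, namely correlated admissions.

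We borrow three ideas. The contrast between sure things and long shots is familiar from the test score papers. Splitting payoffs at a threshold comes from proofs of the prophet inequality (Samuel-Cahn 1984; Kleinberg and Weinberg 2012). Expectiles are due to Newey and Powell (1987).

We first describe the model and solve the fixed-size problem. We then measure the value of diversity, and turn to fees. The longer proofs are in the appendix.

[^1]: See Theorems 3 and 4 in the June 2004 version of their paper. Upward diversity is Theorem 5 there.

## 2 The Model and Two Benchmark Indices

**A. The Portfolio Problems.** A decision maker faces $N$ options with independent prizes $X_i\ge0$, each with a finite mean. Distinct options may have the same distribution, and we then call them *copies*. She chooses a set $S$ and keeps its $h$ best prizes. Let $K_S(x)$ count the options in $S$ with $X_i>x$. Her gross payoff is

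$$f(S)=\int_0^\infty E\min\{K_S(x),h\}\,dx. \tag{1}$$

In the *fixed-size problem*, she maximizes $f(S)$ subject to $|S|=n$, where $1\le h\le n\le N$. In the *fee problem*, $h=1$, and she maximizes $v(S)=f(S)-c|S|$ for a fee $c>0$. Both $f$ and $v$ are subadditive on disjoint sets.

A *success-or-failure* option pays $u_i$ with chance $\alpha_i\in(0,1]$, and zero otherwise. Write $z_i=\alpha_iu_i$. If $h=1$ and $u_i$ is at least every prize in a set $L$ of such options, then $f(L+i)=z_i+(1-\alpha_i)f(L)$. Hence

$$v(L+i)=(1-\alpha_i)v(L)+z_i-c-\alpha_i|L|c. \tag{2}$$

The right side increases in $v(L)$. So for any number $B$,

$$v(L)\le B\quad\Rightarrow\quad v(L+i)\le B+z_i-c-\alpha_i(|L|c+B). \tag{3}$$

**B. Index Rules.** An *index* is any function from prize distributions to real numbers. It may depend on $N$, $n$, $h$ and $c$. Options are listed by decreasing index, with ties broken by their labels.

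In the fixed-size problem, the rule takes the first $n$ options. In the fee problem, it takes the initial segment of the list, possibly empty, with the highest net payoff. This is generous, as the cutoff may use all information about the instance.

The *guarantee* of a rule is the infimum of its payoff divided by the optimal payoff, over instances with a positive optimum.

**C. Two Benchmarks.** Let $h=1$ and fix $n$. Ranking by expected prize guarantees only $1/n$ (see Kapur and Hong 2022). It prefers $n$ sure prizes slightly above 1, worth about 1 together, to $n$ long shots of mean 1, worth about $n$.

Weitzman's index $u_i-c/\alpha_i$ errs in the other direction, and guarantees nothing. It prefers a sufficiently remote long shot of mean $2c$ to any given sure prize.

## 3 The Best Index for a Fixed Sample Size

Define the *expectile index* $I_i$ by

$$E(X_i-I_i)^+=\frac hn\,E(I_i-X_i)^+. \tag{4}$$

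The left side minus the right is continuous and strictly decreasing in $I_i$. It is nonnegative at zero and eventually negative, so the solution exists and is unique. For a success-or-failure option,

$$I_i=\frac{n\alpha_iu_i}{n\alpha_i+h(1-\alpha_i)}.$$

This equals the expected prize $z_i$ when $h=n$. It approaches $u_i$ as the number of applications per position grows.

**Theorem 1 (Fixed Sample Size)** *Fix $1\le h\le n$.*

*(a) For arbitrary independent nonnegative prizes with finite means, the expectile index earns at least the fraction $n/(2n-h)$ of the optimal payoff.*

*(b) No index guarantees more, even with $N=2n$ success-or-failure options.*

*Proof of (b).* Take $n$ sure prizes of 1, followed by $n$ long shots that pay $h/(n\delta)$ with chance $\delta$. Any index rule takes all of one kind, and earns at most $h$.

Now take $h$ sure prizes and $n-h$ long shots. By (1), for small $\delta$ this portfolio earns at least

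$$h+\Big(\frac h{n\delta}-1\Big)\big(1-(1-\delta)^{n-h}\big).$$

As $\delta\to0$, this tends to $h+(n-h)h/n=h(2n-h)/n$. $\square$

The instance does not depend on the index, so drawing the index function at random does not help.[^2]

Part (a) is proved in the appendix, and runs as follows. Let $\tau$ be the lowest index chosen. For a chosen option, equation (4) says that any shortfall below $\tau$ is compensated by a tail above $\tau$. The chosen set is therefore worth at least $h\tau$. For a rejected option, (4) says that a tail must be paid for by a shortfall. Switching to rejected options therefore adds at most $(1-h/n)h\tau$. Some care is needed because the optimal set may retain chosen options whose indices far exceed $\tau$.

[^2]: Nor does the bound depend on exact copies. Take $2n$ slightly different options of each kind, and compare the $n$th ranked of one kind with the $n$th ranked of the other. The top $n$ of the winning kind all precede the bottom $n$ of the losing kind. Offer just these $2n$ options.

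## 4 The Value of Diversity

Stigler's searcher draws independent copies of a single option. How much more can a varied portfolio earn? With a fee, the *Stigler value* of a success-or-failure option is

$$\sigma_i=\max_{M=0,1,2,\ldots}\ \big\{u_i\big(1-(1-\alpha_i)^M\big)-Mc\big\}.$$

**Theorem 2 (Value of Diversity)** *Let $S$ contain $n$ independent options.*

*(a) For nonnegative prizes with finite means and $h\le n$ positions, $f(S)$ is at most $2-h/n$ times the gross payoff from $n$ copies of some member of $S$.*

*(b) For success-or-failure options in the fee problem,*

$$v(S)\le\Big(1+\frac13+\frac15+\cdots+\frac1{2n-1}\Big)\max_{i\in S}\sigma_i .$$

*Neither factor can be lowered, for any $n$ and, in (a), any $h$.*

*Proof.* For (a), offer $n$ consecutively labeled copies of each member of $S$. The expectile rule takes copies of one member, and Theorem 1(a) applies. The instance in Theorem 1(b) shows sharpness.

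For (b), let $V=\max_{i\in S}\sigma_i$. Fix an option in $S$ and an integer $k\ge1$, and put $m=2k+1$ and $b=1-\alpha$. Samples of $k$ and of $m$ copies give

$$u(1-b^k)\le V+kc\qquad\text{and}\qquad u(1-b^m)\le V+mc.$$

Multiply the first inequality by $m\alpha$ and add the second:

$$mz+u\big[1-b^m-m\alpha b^k\big]\le(1+m\alpha)V+m(1+k\alpha)c.$$

The bracket is nonnegative, because $1-b^m=\alpha\sum_{j=0}^{2k}b^j\ge m\alpha b^k$ by the inequality of arithmetic and geometric means. Thus

$$z-c-\alpha(kc+V)\le\frac V{2k+1}. \tag{5}$$

Now build $S$ in increasing order of $u_i$. The first option has net value at most $V$. Suppose the first $k$ have net value at most $B=V\sum_{j\le k}1/(2j-1)$. Since $B\ge V$, (3) and (5) bound the first $k+1$ by $B+V/(2k+1)$. This proves the inequality.

For sharpness, we use a family of barely profitable long shots. For real $m\ge1$ and small $\delta>0$, an option of *type* $m$ has

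$$\alpha=\frac{2\delta}{m^2},\qquad z=c\Big[1+\delta\Big(\frac2m-\frac1{m^2}\Big)\Big]. \tag{6}$$

Higher types have larger prizes $u=z/\alpha$ and smaller chances. Let $S$ have types $m_1\le\cdots\le m_n$. Applying (2) repeatedly, as $\delta\to0$,

$$\frac{v(S)}{c\delta}\ \to\ v_0(S)\equiv\sum_{j=1}^n\Big(\frac2{m_j}-\frac{2j-1}{m_j^2}\Big). \tag{7}$$

In particular, $M$ copies of type $m$ have

$$v_0=1-(1-M/m)^2\le1. \tag{8}$$

For integer $m$, this peaks at $M=m$. The exact net value is concave in $M$, so the Stigler value divided by $c\delta$ tends to 1. But the portfolio with $m_j=2j-1$ has $v_0=\sum_j1/(2j-1)$. $\square$

In this worst case, every option has nearly the same Stigler value, and the portfolio climbs a ladder of ever longer shots. Its $j$th rung is an option that Stigler's searcher would have sampled $2j-1$ times. This is upward diversity at its most valuable.

## 5 The Best Index with Application Fees

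### 5.1 Success-or-Failure Options

Write $e_i=z_i-c$ for the surplus from a lone application. Write $w_i=\alpha_iz_i$ for the expected payoff lost to duplication between two copies of $i$. A sample of $M$ copies earns roughly $Me_i-M^2w_i/2$, which peaks at $e_i^2/(2w_i)$. This suggests the index

$$J_i=\max\Big\{\frac{e_i^2}{2w_i},\ \frac{e_i}4\Big\}\ \text{ if } e_i>0,\qquad J_i=0\ \text{ otherwise}. \tag{9}$$

The second term protects options that are valuable once but not twice.

**Theorem 3 (Application Fees)** *Consider the fee problem with $N$ independent success-or-failure options.*

*(a) If $S^*$ is optimal and $v(S^*)>0$, the index $J$ earns at least*

$$\frac{v(S^*)}{7+\frac12\ln|S^*|}.$$

*(b) No index guarantees more than $(2+o(1))/\ln N$ as $N\to\infty$.*

*Hence the best guarantee is $(2+o(1))/\ln N$.*

Part (a) is proved in the appendix. Options whose index exceeds the rule's payoff must have little total surplus, or else some initial segment would earn more. The remaining options obey a harmonic bound like that in Theorem 2.

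For part (b), we offer the ladder (6) with many copies of each rung. Whichever rung is ranked first, its copies cost too much to pass through.

*Proof of (b).* Fix $\eta>0$. Let $r$ be the largest integer with

$$\lfloor N/(r+1)\rfloor\ge(1+\sqrt r)(1+\eta)^r.$$

Then $r\ln(1+\eta)/\ln N\to1$ as $N\to\infty$. Divide the $N$ options as evenly as possible among the types $(1+\eta)^\ell$, $\ell=0,\ldots,r$, of (6). Label the copies of each type consecutively. Every index then lists the types in blocks.

First, every initial segment has $v_0\le1$. Within the first block, this is (8). The entire first block has $M/m\ge1+\sqrt r$, and so has $v_0\le1-r$. By subadditivity and (8), the other $r$ types add at most 1 each.

Next, we build a good portfolio. Let $n$ be the largest integer with $2n-1\le(1+\eta)^r$. For each $j\le n$, take one option of the lowest type $m_j\ge2j-1$, so that $m_j\le(1+\eta)(2j-1)$. This uses at most $m$ copies of type $m$, which are available. The $j$th term of (7) is at least $1/m_j$. So the portfolio has

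$$v_0\ge\frac1{1+\eta}\sum_{j=1}^n\frac1{2j-1}\ge\frac{\ln(2n+1)}{2(1+\eta)}\ge\frac{r\ln(1+\eta)}{2(1+\eta)}.$$

For fixed $N$ there are finitely many portfolios, so the convergence in (7) is uniform over them. Letting $\delta\to0$, every guarantee is at most

$$\frac{2(1+\eta)}{r\ln(1+\eta)}=\frac{2(1+\eta)+o(1)}{\ln N}.$$

Finally, $\eta$ was arbitrary. $\square$

These instances obey the natural ordering in which better colleges are harder to enter, and the MIA solves them exactly.

### 5.2 Richer Prizes

Theorem 1 allows any prize distributions. Theorem 3(a) cannot, as one extra prize leaves index rules with almost no power.

**Proposition 1** *Consider the fee problem with $N\ge2$ independent nonnegative prizes with finite means. Ranking by expected prize guarantees $1/N$. No index guarantees more than $1/\lfloor N/2\rfloor$, even if each prize takes at most three values.*

The proof is in the appendix. It uses options that duplicate their own copies heavily, but barely duplicate one another.

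## 6 Conclusion

We have measured what is lost by treating simultaneous search as a ranking problem. With a fixed sample size, the loss is less than half of the optimal payoff, and an expectile is the best score in the worst case. With fees, the loss can be almost the entire net payoff. For success-or-failure options, the best ranking keeps a share that falls like $2/\ln N$.

An index evaluates the options once, while the MIA does so after every choice. It would be interesting to know what a few rounds of revaluation can achieve. The fee problem with several positions also remains to be treated.

## A Appendix: Omitted Proofs

### A.1 The Expectile Guarantee: Proof of Theorem 1(a)

Put $\varepsilon=h/n\le1$. Let $A$ be the chosen set, and let $\tau$ be its lowest index. Since $E(\tau-X_i)^+=\int_0^\tau\Pr(X_i\le x)\,dx$, equation (4) gives

$$E(X_i-\tau)^+\ \ge\ \varepsilon\int_0^\tau\Pr(X_i\le x)\,dx\qquad\text{for }i\in A. \tag{10}$$

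The reverse inequality holds for $i\notin A$.

Fix $C\subseteq A$, put $k=n-|C|$, and condition on the prizes in $C$. At level $x$, these prizes fill $d(x)=\min\{K_C(x),h\}$ positions and leave $a(x)=h-d(x)$ vacant. The function $a$ is nondecreasing, and $d(x)\le n-k$. By (1) and independence, adding a set $B$ disjoint from $C$ raises the conditional payoff by

$$\Gamma(B)=\int_0^\infty E\min\{K_B(x),a(x)\}\,dx.$$

**Claim 1** *If $B$ consists of $k$ options outside $A$, then*

$$\Gamma(B)\le\int_0^\tau\big[\varepsilon k+(1-\varepsilon)(h-d(x))\big]dx.$$

*Proof.* The part of $\Gamma(B)$ above $\tau$ is at most $\sum_{i\in B}E(X_i-\tau)^+$. By the reverse of (10), this is at most $\varepsilon\int_0^\tau E[k-K_B(x)]\,dx$. Suppressing the argument $x$,

$$\Gamma(B)\le\int_0^\tau E\big[\min\{K_B,a\}+\varepsilon(k-K_B)\big]dx.$$

The bracket is at most $\varepsilon k+(1-\varepsilon)\min\{K_B,a\}$, and so at most $\varepsilon k+(1-\varepsilon)a$. $\square$

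**Claim 2** *If $B=A\setminus C$, then*

$$\Gamma(B)\ge\int_0^\tau\big[\varepsilon k-(1-\varepsilon)d(x)\big]dx.$$

*Proof.* For $i\in B$, let $\mathcal E_i$ be the event that $K_{B-i}(\tau)<a(\tau)$. It is independent of $X_i$. For $x\ge\tau$, we have

$$\min\{K_B(x),a(x)\}\ge\sum_{i\in B}\mathbf 1\{X_i>x\}\,\mathbf 1\{\mathcal E_i\}.$$

Indeed, if any term on the right is positive, then $K_B(x)\le K_B(\tau)\le a(\tau)\le a(x)$, and the left side equals $K_B(x)$.

Take expectations, integrate, and apply (10). The part of $\Gamma(B)$ above $\tau$ is at least

$$\sum_{i\in B}\Pr(\mathcal E_i)\,E(X_i-\tau)^+\ \ge\ \varepsilon\int_0^\tau\sum_{i\in B}\Pr(\mathcal E_i)\Pr(X_i\le x)\,dx.$$

For $x<\tau$, the event $K_{B-i}(x)<a(x)$ implies $\mathcal E_i$. By independence, the sum inside the integral is therefore at least

$$\sum_{i\in B}\Pr\big(K_{B-i}(x)<a(x),\ X_i\le x\big)=E\big[(k-K_B(x))\,\mathbf 1\{K_B(x)<a(x)\}\big].$$

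Adding the part below $\tau$ yields

$$\Gamma(B)\ge\int_0^\tau E\big[\min\{K_B,a\}+\varepsilon(k-K_B)\mathbf 1\{K_B<a\}\big]dx.$$

If $K_B<a$, the bracket equals $\varepsilon k+(1-\varepsilon)K_B\ge\varepsilon k$. Otherwise, since $n\ge k+d$, it equals

$$a=\varepsilon n-d\ge\varepsilon k-(1-\varepsilon)d.$$

Either way it is at least $\varepsilon k-(1-\varepsilon)d$. $\square$

Claim 2 with $C=\varnothing$ gives $f(A)\ge\varepsilon n\tau=h\tau$.

Now let $O$ be any set of size $n$, and put $C=A\cap O$. Apply Claim 1 to $O\setminus A$ and Claim 2 to $A\setminus O$, and subtract. The terms in $k$ and $d$ cancel. Averaging over the prizes in $C$,

$$f(O)-f(A)\le(1-\varepsilon)h\tau\le(1-\varepsilon)f(A).$$

Hence $f(O)\le(2-h/n)f(A)$. $\square$

### A.2 The Guarantee with Fees: Proof of Theorem 3(a)

Let $V$ be the net value of the best initial segment under $J$. Some option has $e_i>0$, so the first one listed does, and $V>0$. Put $b_i=\sqrt{w_i/(2V)}$. Call option $i$ *strong* if $e_i>2Vb_i$. Equivalently, $e_i>0$ and $e_i^2/(2w_i)>V$. Let $P$ be the longest initial segment, possibly empty, that consists of strong options.

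**Step 1: The segment $P$ has little surplus.** For any set $T$, Bonferroni's inequality applied inside (1) gives

$$v(T)\ge\sum_{i\in T}e_i-\sum_{\{i,j\}\subseteq T}E\min\{X_i,X_j\},$$

where the last sum is over pairs of distinct options. Moreover,

$$E\min\{X_i,X_j\}=\alpha_i\alpha_j\min\{u_i,u_j\}\le\sqrt{w_iw_j}=2Vb_ib_j.$$

Write $s=\sum_Tb_i$ and $q=\sum_Tb_i^2$. If $T$ is a nonempty set of strong options, then

$$v(T)\ \ge\ \sum_{i\in T}e_i-V(s^2-q)\ >\ V\big[1-(1-s)^2+q\big]. \tag{11}$$

Suppose some initial segment of $P$ has $s\ge1$, and take the shortest. There $s-1$ is less than the last $b_i$, so $(1-s)^2\le q$. By (11), this segment is worth more than $V$, which is impossible.

From now on, $s$ and $q$ refer to $P$. We have shown that $s<1$. Since $v(P)\le V$, the first inequality in (11) gives

$$\sum_{i\in P}e_i\le2V. \tag{12}$$

**Step 2: Every option outside $P$ has $J_i\le V$.** Let $\rho=\prod_{i\in P}(1-\alpha_i)$ be the chance that all of $P$ fails. We first show that

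$$\rho\ge\tfrac14\qquad\text{and}\qquad c(1-\rho)\le v(P). \tag{13}$$

Both are trivial if $P$ is empty. Otherwise, (11) and $v(P)\le V$ give $q\le(1-s)^2$. So $b_i\le1-s\le1-b_i$, and hence $b_i\le1/2$, for each $i\in P$. Also $\alpha_i=w_i/z_i<w_i/e_i<b_i$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get $\rho\ge4^{-s}\ge1/4$.

Next, $q\le s^2\le1-(1-s)^2$, because $s<1$. As $z_i>c$ on $P$, (11) gives

$$c(1-\rho)\le c\sum_{i\in P}\alpha_i\le\sum_{i\in P}w_i=2Vq\le v(P).$$

This proves (13).

Let $j$ be the option listed just after $P$, if there is one. It adds at least $\rho z_j$ to the gross payoff. So by (13),

$$V\ge v(P+j)\ge v(P)+\rho e_j-c(1-\rho)\ge\rho e_j.$$

Thus $e_j\le4V$. Since $j$ is not strong, $J_j\le V$. All later options have weakly lower indices.

**Step 3: A harmonic bound outside $P$.** We show that any set of $k\ge1$ options with indices at most $V$ has net value at most

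$$B_k=V\Big(4+\frac12\sum_{j=1}^{k-1}\frac1j\Big).$$

For $k=1$, this is $e_i\le4V$. For the induction, add to $k$ such options another one with a weakly larger prize. By (3) and $B_k\ge2V$, it suffices to show that the new option obeys

$$e-\alpha(kc+2V)\le\frac V{2k}.$$

This is clear if $e\le0$. Otherwise $J\le V$ gives $\alpha=w/z\ge e^2/[2V(c+e)]$. Also,

$$\frac{kc+2V}{c+e}\ge\min\Big\{k,\ \frac{2V}e\Big\}.$$

Therefore

$$e-\alpha(kc+2V)\le\max\Big\{e-\frac{ke^2}{2V},\ 0\Big\}\le\frac V{2k}.$$

**Step 4: Combining the bounds.** By subadditivity, (12), and Steps 2 and 3,

$$v(S^*)\le\sum_{i\in S^*\cap P}e_i+v(S^*\setminus P)\le2V+B_{|S^*|}\le\big(7+\tfrac12\ln|S^*|\big)V.\qquad\square$$

### A.3 Richer Prizes: Proof of Proposition 1

By subadditivity, no portfolio earns more than $N$ times the best singleton when the optimum is positive. Ranking by expected prize lists that singleton first. This proves the guarantee $1/N$.

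For the upper bound, let $r=\lfloor N/2\rfloor$. Take $r$ types, each with at least two consecutively labeled copies. Fix $\theta\in(0,1)$ and $0<\xi<\theta^r$. By rescaling all payoffs, we may assume that $c=N\theta^{-r}$. Type $\ell=1,\ldots,r$ has

$$\Pr(X>x)=\begin{cases}\theta^\ell&0\le x<N\theta^{-2\ell},\\ \xi&N\theta^{-2\ell}\le x<U_\ell,\\ 0&x\ge U_\ell.\end{cases}$$

The first range contributes $N\theta^{-\ell}\le c$ to the mean, so we can choose $U_\ell$ to make the mean $c+1$. Each option then takes three values and has net value 1.

Two copies of one type have $E\min\{X,X'\}\ge N$, and so have net value at most $2-N$. Every index lists two such copies first. By subadditivity, any initial segment of length at least two is worth at most zero. The rule therefore earns 1.

Two options of types $\ell<\ell'$ have

$$E\min\{X,X'\}\le N\theta^{\ell'-\ell}+\xi(c+1).$$

By Bonferroni's inequality, one option of each type earns at least $r-r^2[N\theta+\xi(c+1)]$. This tends to $r$ as $\xi\to0$ and then $\theta\to0$. $\square$
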